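# The Cost of Group Inversion: Faster Special Cases and Lower Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Group inversion sums out atoms whose arguments are permutations of the same $k$ logvars. It builds a table that is independent of the domain size but can have $2^{\Theta(k!)}$ entries. We study how much of this cost is necessary for one parfactor with a fixed potential and no evidence. With two atoms, marginals can be approximated in time polynomial in $k$. With three atoms, we construct a potential (with a large range and some zero entries) for which no algorithm approximates a marginal in time $O((k!)^{1-\varepsilon})$, for any $\varepsilon>0$. This bound is unconditional. We also prove that the exponent $k!$ can be lowered by a fixed power, for all three-atom potentials, if and only if the same improvement is possible for counting the accepting paths of arbitrary machines that run in time $O(2^n)$.

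## 1 Introduction

Probabilistic logical models describe large networks by a few templates, and lifted inference tries to compute with the templates directly [15]. The usual measure of success is running time polynomial in the domain size [18]. Taghipour et al. [17] achieved this for all 2-logvar models by adding *group inversion* to lifted variable elimination. The guarantee does not extend to all models with three logvars unless $\#P_1\subseteq FP$ [3]. The operator itself, however, works for any number $k$ of logvars, provided that the eliminated atoms contain all of them. A similar condition underlies the liftability of the uniform one-dimensional fragment [11].

Less is known about the dependence on $k$. The operator splits the network into isomorphic blocks and enumerates all assignments to one block, which can contain $k!$ randvars. This looks wasteful: the block is itself completely symmetric, and it may be specified by just two permutations. One could hope to lift a second time, inside the block.

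This paper makes two contributions. First, we show that the enumeration can be shortened when there are two atoms, or three atoms with commuting permutations. Second, as our main result, we show that three atoms with a fixed potential can simulate $(k!)^{1-o(1)}$ steps of a probabilistic machine, with the input stored entirely in the order of the arguments. This gives an unconditional lower bound. It also shows that the best possible exponent for three atoms equals that of exhaustive search in general. All lower bounds are worst-case statements about specially constructed potentials.

Sections 2 and 3 give the background and the faster special cases. Sections 4 and 5 develop the construction. Section 6 proves the lower bounds, and Section 7 concludes.

## 2 Representation

We write *logvar* for a logical variable and *randvar* for a random variable. Logarithms are binary, and permutations are composed as functions.

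Let $F$ be a $k$-ary predicate with a finite range $R$. For $a\in S_k$, put $\mathbf X^a=(X_{a(1)},\dots,X_{a(k)})$. A *three-atom model* is a single parfactor
$$\phi\big(F(\mathbf X),F(\mathbf X^a),F(\mathbf X^b)\big)\ \big|\ X_i\ne X_j\text{ for all }i\ne j,$$
with a potential $\phi:R^3\to\mathbb Q_{\ge0}$, over a domain of at least $k$ objects. It stands for one factor per assignment of distinct objects to the logvars. A *two-atom model* omits the last atom.

The potential and a set $A\subseteq R$ are fixed. The input consists of the permutations, and the query is the probability that a ground atom takes a value in $A$.

**Example.** The symmetry model $\phi(F(X,Y),F(Y,X))\mid X\neq Y$ is the two-atom model with $k=2$ and $a=(1\,2)$. □

A *machine* is a multitape Turing machine that tosses one fair coin per step and idles after halting. Viewed as a nondeterministic machine, it accepts when its acceptance probability is positive.

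## 3 Group Inversion

Let $G=\langle a,b\rangle$, the group called $[\Lambda]$ in [17]. A grounding is an injection $\theta$ from $[k]$ to the domain, and its factor involves $F(\theta)$, $F(\theta a)$ and $F(\theta b)$. The ground model therefore splits into independent blocks $\theta G$. In each block, an assignment $f:G\to R$ has weight
$$W(f)=\prod_{g\in G}\phi\big(f(g),f(ga),f(gb)\big).$$
Put $Z_A=\sum_{f(1)\in A}W(f)$ and $Z=Z_R$. When $Z>0$, the *marginal* is $Z_A/Z$, whatever the ground atom and the domain size.

Group inversion tabulates $W$, which takes $|R|^{|G|}$ entries. For $a=(1\,2)$ and $b=(1\,2\cdots k)$, this is $|R|^{k!}$. In two cases, standard techniques do much better.

**Theorem 1.** *Fix the potential.*

1. *For two-atom models, one can decide whether $Z_A>0$ and, when $Z>0$, compute the marginal within $2^{-B}$, in time polynomial in $k$ and $B$.*
2. *For three-atom models with $ab=ba$, one can compute $Z_A$ in time $2^{O(\sqrt{|G|})}\,\mathrm{poly}(k)$.*

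The proof is in Appendix A.

## 4 A Construction: Computing with Two Permutations

### 4.1 Principle

We want a block to carry out a computation almost as long as the block is large. No randvar is distinguished, so the computation has no starting point. The potential is fixed, so it cannot hold the input. Moreover, we can spend only $o(k)$ logvars on bookkeeping, because multiplying $k$ by a constant raises $k!$ to a power.

We store the input in two generators of an alternating group. Every randvar then guesses the generators and its own position in the group. Consistent guesses define a homomorphism, and simplicity of the group forces the guessed generators to be correct. In this section, randvars may hold strings of polynomial length. Section 5 reduces them to a fixed range.

### 4.2 The Generators

Fix $p\equiv4\pmod 6$ and put $q=3(p-2)$. Take an even $\ell\ge2$ and a tuple $\pi=(\pi_3,\dots,\pi_{p-1})$ of permutations of $[\ell]$. Number these tuples lexicographically from 1. The tuple whose number has binary expansion $1x$ *encodes* $x$. Every string with
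$$|x|+1\le(p-3)\log \ell!\tag{1}$$
has an encoding, and both directions are computable in polynomial time.

Let $\Omega=([\ell]\times\mathbb Z_p)\cup\{e_1,e_2,e_3\}$ and $h=|\Omega|=p\ell+3$. The permutation $\alpha$ maps $(i,j)$ to $(i,j+1)$ and fixes $e_1,e_2,e_3$. The permutation $\beta$ consists of the following disjoint cycles:

- the 3-cycle $\big((1,0),e_1,e_2\big)$;
- the transpositions $\big((i,1),(i+1,0)\big)$ for $i<\ell$, and $\big((\ell,1),e_3\big)$;
- the cycles $\big((i,2),(\pi_3(i),3),\dots,(\pi_{p-1}(i),p-1)\big)$ for $i\in[\ell]$.

Both permutations are even, because $\ell$ is even. They satisfy $\alpha^p=\beta^q=1$, so $H=\langle\alpha,\beta\rangle$ is a quotient of $\Gamma=\langle \mathsf a,\mathsf b\mid \mathsf a^p,\mathsf b^q\rangle$.

The commutator subgroup $\Gamma'$ has index $pq$. It is generated by the commutators $[\mathsf a^i,\mathsf b^j]$ with $0<i<p$ and $0<j<q$. Let $c_1,\dots,c_d$ list these words and their inverses, and let $\gamma_1,\dots,\gamma_d$ be their values in $H$. The number $d$ depends only on $p$.

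**Lemma 1.**

- *(a) $H=\mathrm{Alt}(\Omega)$, and the $\gamma_i$ generate $H$.*
- *(b) Let $\tilde H$ and $\tilde\gamma_i$ be built from $(\tilde\ell,\tilde\pi)$. Suppose that $\nu:H\to\tilde H$ satisfies $\nu(g\gamma_i)=\nu(g)\tilde\gamma_i$ for all $g$ and $i$. Then $(\tilde\ell,\tilde\pi)=(\ell,\pi)$ and $\nu(g)=\nu(1)g$.*
- *(c) Every element of $H$ that moves at most six points can be written as a word in the $\gamma_i$ in time polynomial in $\ell$.*

*Proof.* We use standard facts about alternating groups of degree at least 7 [5]. Such a group is simple and 3-transitive, and its centralizer in the symmetric group is trivial. Its automorphisms are conjugations by permutations. It is generated by any family of 3-cycles whose supports form a connected hypergraph on all the points.

(a) The group $H$ is transitive and contains the 3-cycle $\beta^{p-2}$. It permutes the components of the hypergraph formed by the supports of its 3-cycles. The component containing $e_1$ is preserved by $\alpha$, which fixes $e_1$, and by $\beta$, which maps $e_1$ to $e_2$. This component is therefore $\Omega$, so $H=\mathrm{Alt}(\Omega)$. The $\gamma_i$ generate the commutator subgroup of $H$, which is $H$.

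(b) The map $\psi(g)=\nu(1)^{-1}\nu(g)$ is a homomorphism sending $\gamma_i$ to $\tilde\gamma_i$. It is onto and $H$ is simple, so it is an isomorphism. Hence $\tilde\ell=\ell$, and $\psi$ is conjugation by a permutation $\tau$ of $\Omega$.

In $\Gamma$, each $\mathsf a c_i\mathsf a^{-1}$ equals a fixed word in $c_1,\dots,c_d$. Thus $\tau\alpha\tau^{-1}$ and $\tilde\alpha$ conjugate every $\tilde\gamma_i$ in the same way. As the centralizer is trivial, they are equal. Likewise $\tau\beta\tau^{-1}=\tilde\beta$.

In both structures, $(1,0)$ is the only point that is moved by the first generator and lies on a 3-cycle of the second. So $\tau$ fixes it. Following $\alpha$ and the transpositions shows that $\tau$ fixes every $(i,j)$. Hence $\tilde\pi=\pi$, and $\psi$ is the identity.

(c) Breadth-first search on ordered triples expresses any 3-cycle as a conjugate of $\beta^{p-2}$ by a word of length at most $h^3$. Every 3-cycle is a commutator of two 3-cycles, so it is the value of a word of length $O(h^3)$ that lies in $\Gamma'$. Since $\Gamma'$ has fixed finite index, Schreier rewriting converts this word into a word of proportional length in the $c_i$. Finally, an even permutation of six points is a product of boundedly many 3-cycles. □

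**A hypercube in $H$.** Identify $\Omega$ with $[h]$. For $3\le j\le h$ and $i<j$, choose a 3-cycle $t_{j,i}$ on $[j]$ that maps $j$ to $i$, and put $t_{j,j}=1$. Each element of $H$ has a unique, efficiently computable factorization $t_{h,i_h}\cdots t_{3,i_3}$. Restricting each $i_j$ to its first $2^{\lfloor\log j\rfloor}$ values gives an injection
$$\iota:\{0,1\}^{m_\ell}\to H,\qquad m_\ell=\sum_{j=3}^h\lfloor\log j\rfloor\ \ge\ \log h!-h.$$
If $t$ and $t'$ differ in one bit, then $\iota(t)^{-1}\iota(t')$ is a conjugate of some $t_{j,i}^{-1}t_{j,i'}$. It therefore moves at most six points.

### 4.3 The Labels

A *test* $V$ is a predicate on $(d+1)$-tuples of nonempty strings of equal length. A *$V$-labelling* assigns a string $s(g)$ to each $g\in H$ so that $V(s(g),s(g\gamma_1),\dots,s(g\gamma_d))$ holds for all $g$.

**Lemma 2.** *For every machine $M$ there is a polynomial-time test $V$ with the following properties. Let $(\ell,\pi)$ encode $x$, and put $T=2^{m_\ell}$.*

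- *The $V$-labellings of $H$ correspond bijectively to pairs consisting of an element of $H$ and a sequence of $T$ coins.*
- *The length of their labels depends only on $\ell$ and is polynomial in $\ell$.*
- *Every label starts with 1 if $M$ accepts $x$ within $T$ steps on these coins, and with 0 otherwise.*

*Proof.* A label consists of an answer bit, a header $(\tilde\ell,\tilde\pi)$ with $\tilde\ell$ in unary, a *name* in $\tilde H$, a *record*, and copy fields. It is padded with zeros to a length determined by $\tilde\ell$. The test checks this format and three groups of conditions.

*Step 1 (names).* All $d+1$ labels must have the same answer bit and header, so both are constant on $H$. The name at $g\gamma_i$ must be the name at $g$ times $\tilde\gamma_i$, which $V$ computes from the header. By Lemma 1(b), the header is $(\ell,\pi)$ and the names are $\nu(g)=\nu(1)g$. All $|H|$ choices of $\nu(1)$ are possible. In particular, $V$ knows $x$.

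*Step 2 (communication).* Call $g$ *node $t$* if its name is $\iota(t)$, reading $t$ as an integer in $[0,T)$. All other elements must have a zero record.

Take the polynomially many words given by Lemma 1(c). A label has a copy field for every suffix $w$ of these words. The field for the empty word must equal the record. The field for $\gamma_iw$ at $g$ must equal the field for $w$ at $g\gamma_i$. These conditions say exactly that the field for $w$ at $g$ holds the record of $gw$. Hence, at node $t$, the test can read the records of all nodes $t\oplus2^j$.

A record has parts $0,\dots,m_\ell$, and part 0 is its *core*. Part $j\ge1$ at node $t$ must equal part $j-1$ at node $t\oplus2^{j-1}$. It therefore holds the core of node $t\oplus(2^j-1)$. For $t<T-1$, one of these nodes is $t+1$, so its core can be read too.

*Step 3 (computation).* The core of node $t$ lists the state, head positions, symbols read and coin of step $t$. Node 0 must have the initial state and positions. Those of node $t+1$ must follow from node $t$. The answer bit must agree with the outcome of step $T-1$.

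To verify the symbols read, we sort the memory accesses, as in [8]. Batcher's network [2] sorts $2^m$ wires in $m(m+1)/2$ rounds. Each round compares wires that differ in one bit, in an efficiently computable direction. For each tape, wire $t$ starts with
$$(\text{position},\ t,\ \text{symbol read},\ \text{symbol written}).$$
The core of node $t$ stores the content of this wire after every round, and $V$ checks the comparisons. In the lexicographically sorted list, an entry whose predecessor has the same position must read what that predecessor wrote. Every other entry must read the initial content of its cell.

By induction on $t$, these conditions hold exactly for the true computation on the listed coins. The coins and $\nu(1)$ determine all fields. □

## 5 Extension to a Fixed Range

A *rule* consists of a finite alphabet $\Sigma$, a finite set of words in $\mathsf a^{\pm1},\mathsf b^{\pm1}$, and a set of allowed patterns on these words. A *solution* on $G=\langle a,b\rangle$ is a map $f:G\to\Sigma$ such that the pattern $w\mapsto f(gw)$ is allowed for every $g$.

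**From rules to potentials.** We use the higher-block recoding of symbolic dynamics [12].

**Lemma 3.** *For every rule there is a three-atom potential with values in $\{0,1\}$ such that, for all $a,b$, the assignments of weight 1 correspond bijectively to the solutions. The value of an assignment at $g$ determines the symbol of the solution at $g$.*

*Proof.* Let $B$ be a ball around 1 in the free group that contains the words of the rule. Let $R$ consist of the maps $B\to\Sigma$ that restrict to allowed patterns. Put $\phi(P,P',P'')=1$ exactly when $P'(w)=P(\mathsf aw)$ and $P''(w)=P(\mathsf bw)$ wherever both sides are defined.

A solution $f$ gives the assignment $P_g(w)=f(gw)$, which has weight 1. Conversely, in an assignment of weight 1, induction on the length of $w$ gives $P_g(w)=P_{gw}(1)$. It thus comes from the unique solution $f(g)=P_g(1)$. □

**From tests to rules.** We give each element of $H$ a torus on which to run the test. Fix words $u,v,c_1,\dots,c_d$. Call $G$ *layered* if $G=H\times\mathbb Z_L\times\mathbb Z_N$ with $L,N$ odd, and these words evaluate to
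$$u=(1,1,0),\qquad v=(1,0,1),\qquad c_i=(\gamma_i,0,0),$$
where the $\gamma_i$ generate $H$. Here $H$ may be any finite group. A *grid* is a nonempty set of marked columns together with a nonempty set of marked rows. It cuts the torus into rectangles, each starting at a marked column and a marked row.

**Lemma 4.** *Let $V$ be decidable in time $t(\lambda)\ge\lambda$ on strings of length $\lambda$, with $t$ time-constructible. There is a rule whose solutions on any layered group correspond bijectively to the following data: a grid and, for each rectangle, a $V$-labelling of $H$ that fits the rectangle.*

*Whether a labelling fits depends only on its label length $\lambda$ and the sides of the rectangle. For some constant $C$, it fits whenever both sides are at least $Ct(\lambda)\log(2t(\lambda))$. The symbol at $(g,i,j)$ includes an answer bit, which is the first bit of the label of $g$ in the rectangle containing $(i,j)$.*

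*Proof.* A time-$t$ computation can be simulated in time $O(t\log t)$ so that the head movements and halting time depend only on the input length [14]. Representing each tape by two stacks, we obtain a deterministic stack machine $U$ for $V$ whose running time and stack heights depend only on $\lambda$. The rule has four parts.

*Grid.* A column mark is invariant under $v$ and all $c_i$. A row mark is invariant under $u$ and all $c_i$. An extra bit is 0 on marked columns and otherwise differs from the bit one $u$-step earlier. Since $L$ is odd, this forces at least one marked column, and the marks determine the extra bits. Rows are treated in the same way.

*Input.* Each row of a rectangle holds a configuration of $U$. Every stack occupies one track, with its top at the left edge and filler after its bottom. The first row must be an initial configuration on a tuple of $d+1$ strings, written in parallel. In this row, component $i$ at a cell must equal component 0 one $c_i$-step away, with filler matching filler.

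*Moves.* The state and the next move are repeated along each row of the rectangle. At the left edge, they are checked against the stack tops. The next row of the rectangle is obtained by updating the state and shifting each track by at most one cell. Pushing a stack symbol over the right edge is forbidden. Halted configurations repeat, and the last row must be accepting.

*Answer.* The answer bit is constant on each rectangle of each torus, and equals the first bit of component 0 of the input.

All these conditions involve only a fixed set of words. The grid and the inputs determine every other symbol. The conditions hold exactly when, for each rectangle, the inputs form a $V$-labelling and the rectangle has enough columns and rows for the run of $U$. □

## 6 Lower Bounds

### 6.1 Main Result: Three Atoms Simulate Nearly $k!$ Steps

**Theorem 2.** *For every machine $M$ and every $\eta\in(0,1)$, there are a range $R$, a set $A\subseteq R$ and a potential $\phi:R^3\to\{0,1\}$ with the following property. Suppose that $|x|\le(1-\eta)m$ and that $M$ always halts on $x$ within $2^m$ steps. Then one can compute, in time polynomial in $m$, permutations $a,b\in S_k$ such that*
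$$\log k!=(1+o(1))\,m,\qquad Z>0,\qquad Z_A/Z=\Pr[M\text{ accepts }x].$$
*Let $\phi^*$ equal $4\phi$ when its first argument is in $A$, and $\phi$ otherwise. Under $\phi^*$, the marginal is 0 if $M$ never accepts $x$, and at least $1-2^{-2^m}$ otherwise.*

*Proof.* *Step 1 (the potential).* Choose $p\equiv4\pmod6$ with $3/p<\eta$, and take $V$ from Lemma 2. Apply Lemma 4 with $u=\mathsf a^p$, $v=\mathsf b^q$ and the commutator words $c_i$. Then apply Lemma 3. Let $A$ consist of the values whose symbol has answer bit 1. None of this depends on $x$ or $m$.

*Step 2 (the input).* Take the least even $\ell\geq2$ that satisfies (1) and $m_\ell\ge m$. By Stirling's formula,
$$m_\ell\sim\log h!\sim p\ell\log\ell,\qquad (p-3)\log\ell!\sim(1-3/p)\,m_\ell.$$
For large $m$, the condition $m_\ell\ge m$ therefore implies (1). Hence $\log h!\sim m$. Let $\pi$ encode $x$, and form $\alpha$ and $\beta$.

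*Step 3 (the torus).* The labellings fit a square of side $\mathrm{poly}(\ell)$. Multiply consecutive primes greater than $pq$ until their product $L$ reaches this side. This takes $O(\log\ell)$ primes, each of size $O(\log^2\ell)$. Disjoint cycles of these lengths give a permutation $z$ of order $L$ on $O(\log^3\ell)$ points. On three disjoint sets, put
$$a=(\alpha,z,1),\qquad b=(\beta,1,z).$$
Then $k=h+O(\log^3\ell)$, so $\log k!\sim m$.

The powers $a^p=(1,z^p,1)$ and $b^q=(1,1,z^q)$ generate the two cyclic factors, because $L$ is coprime to $pq$. The commutators $c_i$ evaluate to $(\gamma_i,1,1)$. Thus $G\cong H\times\mathbb Z_L\times\mathbb Z_L$ is layered.

*Step 4 (the marginal).* Under $\phi$, the distribution is uniform on the solutions. A grid with one marked row and one marked column admits a solution, so $Z>0$.

Condition on any grid that admits a solution. All $V$-labellings have the same label length, so all of them fit every rectangle of this grid. The rectangles therefore carry independent, uniformly random labellings. By Lemma 2, the answer bit at the identity is 1 with probability $\Pr[M\text{ accepts }x]$. Averaging over the grids proves the first claim.

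Under $\phi^*$, the rectangles remain independent given the grid. An accepting labelling has weight at least $4^{|H|}\ge4^T$, where $T=2^{m_\ell}\ge2^m$, and a rejecting one has weight 1. If $M$ can accept, at least a fraction $2^{-T}$ of the labellings accept. The rejecting ones then have total probability at most $2^{-T}$. □

**Corollary 1.** *There are a three-atom potential with values in $\{0,1,4\}$ and a set $A$ with the following property. For no $\varepsilon>0$ can the marginal be computed within additive error $1/3$ in deterministic time $O((k!)^{1-\varepsilon})$, even under the promise $Z>0$. This holds for Turing machines and for logarithmic-cost random-access machines.*

*Proof.* The nondeterministic time hierarchy [16] gives a language in $\mathrm{NTIME}(4^n)\setminus\mathrm{NTIME}(4^n/n)$. Apply Theorem 2 to a machine for it, with $\eta=1/2$ and $m=2n+O(1)$, and use $\phi^*$. We may assume $\varepsilon<1$. The supposed algorithm decides the language in time $4^{(1-\varepsilon+o(1))n}$. A nondeterministic multitape machine can simulate a random-access computation with polylogarithmic overhead [8], a contradiction. □

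Corollary 1 concerns the cost of visiting the randvars of a block. We now turn to the cost of enumerating their assignments.

**Definition 1 (Search exponents).** Let $\sigma$ be the infimum of the $\delta>0$ such that, for every machine running in time $O(2^n)$, positivity of the acceptance probability is decidable in deterministic time $2^{O(2^{\delta n})}$. Define $\sigma_\#$ in the same way for computing that probability exactly.

Exhaustive search gives $\sigma\le\sigma_\#\le1$. We know of no better bound.

**Definition 2 (Inversion exponents).** Let $\kappa$ be the infimum of the $\delta>0$ such that, for every three-atom potential and every $A$, the condition $Z_A>0$ is decidable in deterministic time $2^{O((k!)^\delta)}$. Define $\kappa_\#$ in the same way for computing the marginal exactly when $Z>0$.

Group inversion gives $\kappa,\kappa_\#\le1$.

**Corollary 2.** *$\kappa=\sigma$ and $\kappa_\#=\sigma_\#$.*

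*Proof.* Let $M$ run in time $O(2^n)$. Apply Theorem 2 with $m=n/(1-\eta)+O(1)$. An algorithm with exponent $\delta$ for the resulting potential handles $M$ with any exponent above $\delta/(1-\eta)$. Letting $\eta$ tend to 0 gives $\sigma\le\kappa$ and $\sigma_\#\le\kappa_\#$.

For the converse, fix $\phi$ and $A$. Rescale $\phi$ to have dyadic entries in $[0,1]$, which affects neither question. Rename the logvars so that every cycle of $a$ has the form $(i,i+1,\dots,j)$. The pair $(a,b)$ can then be written with $n=k+\lceil\log k!\rceil$ bits, and $n$ determines $k$.

On this input, a machine lists $G$ by running the polynomial-time membership test [5, Chapter 3] on every element of $S_k$. It draws each $f(g)$ with $\lceil\log|R|\rceil$ coins, and rejects if a value is out of range or $f(1)\notin A$. By sorting, it places $f(ga)$ and $f(gb)$ next to $f(g)$. It then passes each factor independently with probability $\phi(f(g),f(ga),f(gb))$, and accepts if all factors pass.

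The running time is $k!\,\mathrm{poly}(k)=O(2^n)$. The acceptance probability is $Z_A\,2^{-\lceil\log|R|\rceil|G|}$, so the marginal is a ratio of two such probabilities. Since $n\sim\log k!$, the reverse inequalities follow. □

**Remark (Boolean predicates).** The large range can be traded for a constant number of atoms. Let $R=[r]$ and $w=2r+3$. Encode $\rho\notin A$ by the set $\{0,\rho\}\subseteq\mathbb Z_w$, and $\rho\in A$ by the complement of that set. All translates of these sets are distinct.

Add $w$ logvars, permuted cyclically by $y$, and use the $3w$ Boolean atoms with permutations $y^i$, $ay^i$ and $by^i$. Require their values to encode a triple allowed by $\phi$, up to one common translation. By connectivity, the translation is constant on a block, and it is uniformly distributed. A marginal $\mu$ in Theorem 2 thus becomes $(2+(w-4)\mu)/w$.

### 6.2 Importance of the Result

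Every model above meets the preconditions of group inversion. It has one orbit of randvars and one orbit of factors, and it involves no constants or evidence. Corollary 1 shows that, despite this symmetry, no inference method can be substantially cheaper in the worst case than grounding a block. Together with Theorem 1, it places an unconditional threshold between two and three atoms. Corollary 2 shows that the operator's exponent is optimal for exact three-atom marginals precisely when $\sigma_\#=1$. We do not prove that hypothesis, but it is necessary as well as sufficient.

Several exponential-level hardness results are related. Cozman and Mauá [4] prove PEXP-completeness for relational Bayesian networks whose defining formulas are part of the input. Klin et al. [10] and Healy and Klin [9] prove NEXP-hardness for problems on structures defined by equality formulas, where the many orbits of tuples can serve as addresses. Marx [13] derives conditional lower bounds from treewidth, with the range and the tables supplied as input. Our models have none of these resources.

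The closest earlier construction is that of Gottesman and Irani [7], who prove NEXP-completeness of tiling a torus with fixed tiles, under randomized reductions. We borrow their use of odd sides to force marked lines and, in Appendix B, their binary counter. Their torus has prime side, which would require exponentially many logvars. More fundamentally, Theorem 1 shows that every torus admits a square-root saving in the exponent. The new ingredient that removes this saving is the rigid encoding in the alternating group. Its analysis uses the covering argument familiar from anonymous networks [1].

Our last result shows that the square-root saving for commuting permutations is the best possible if $\sigma=1$.

**Theorem 3.** *Suppose that, for every three-atom potential and every $A$, the condition $Z_A>0$ is decidable in time $2^{O(|G|^\delta)}\mathrm{poly}(k)$ whenever $G$ is cyclic. Then $\delta\ge\sigma/2$. For exact marginals, the same holds with $\sigma_\#$ in place of $\sigma$.*

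The proof is in Appendix B.

## 7 Conclusion

Group inversion can be improved substantially for two atoms, and for three atoms with commuting permutations. For three atoms in general, a single application already contains a computation almost as long as its block is large. Lowering the exponent there is equivalent to improving on exhaustive search. The construction needs zeros in the potential, and either a large range or a large constant number of atoms. It does not settle the case of three Boolean atoms.

## Appendix

### A. Proof of Theorem 1

*Two atoms.* Let $o\le k!$ be the order of $a$, and view $\phi$ as a matrix $\Phi$. A block is a cycle, so $Z_A=\sum_{\rho\in A}(\Phi^o)_{\rho\rho}$.

Compute $\Phi^o$ by repeated squaring in floating point. Round the entries of $\Phi$, and evaluate each entry of each product, within a factor $e^{\pm\delta}$. There are no subtractions, so by induction the computed $\Phi^j$ is entrywise within a factor $e^{\pm(2j-1)\delta}$ of the true one. Zeros are preserved exactly. Taking $\delta=2^{-B}/(16o)$ gives the required accuracy. Mantissas and exponents have $O(B+\log o)$ bits, and there are $O(\log o)$ matrix products.

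*Commuting permutations.* The group $G$ is a quotient of $\mathbb Z^2$ by a lattice of full rank. The graph joining randvars that share a factor is the corresponding quotient of the triangular lattice, so it embeds in the torus.

An embedded toroidal graph on $n$ vertices has a balanced separator of size $O(\sqrt n)$, which can be found in polynomial time [6]. Recursive separation gives an elimination order of width $O(\sqrt{|G|})$. Variable elimination in this order meets the bound, since all numbers have $O(|G|)$ bits. □

### B. Proof of Theorem 3

Fix an integer $c\ge3$ and a machine $M$ that halts within $T(x)=C2^{|x|}$ steps, where $C$ is a sufficiently large constant.

*Step 1 (the sides).* Given $x$, take the least $\ell\ge2$ with $(c-2)\ell\log\ell\ge|x|+1$. Encode $x$ by its rank, as in Section 4.2, in digits $D_1,\dots,D_\ell\in[\ell^{c-2}]$. Write $P_j$ for the $j$-th prime, and put
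$$j_i=\ell^c+(i-1)\ell^{c-2}+D_i,\qquad N(x)=\prod_{i=1}^{\ell}P_{2j_i},\qquad L(x)=\prod_{i=1}^{\ell}P_{2j_i+1}.$$
Different values of $\ell$ use disjoint sets of primes. For a fixed $\ell$, each $N(x)$ has exactly $\ell$ prime factors, and they determine $x$. Hence $N(x')$ divides $N(x)$ only if $x'=x$.

Since $P_j=j^{1+o(1)}$, both $\log N(x)$ and $\log L(x)$ equal $\big(\tfrac{c}{c-2}+o(1)\big)|x|$. Let $a$ and $b$ have disjoint supports and orders $L(x)$ and $N(x)$, with one cycle per prime. Then $k=\mathrm{poly}(|x|)$, and $G$ is cyclic because the orders are coprime. It is layered, with $u=\mathsf a$, $v=\mathsf b$, $d=0$ and $H$ trivial.

*Step 2 (the rule).* A label has two tracks. The first holds an answer bit, a self-delimited string $x'$, and $T(x')$ coins. The second holds $N(x')-1$ in binary, least significant bit first, padded with zeros. The test checks this format and checks that the answer bit is the outcome of $M$ on $x'$ with these coins. It runs in time $\lambda\,\mathrm{polylog}\,\lambda$.

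Apply Lemma 4 and add two further tracks. The first is invariant under $v$. On the first row of a rectangle, it equals the second track of the label, extended by zeros. The other is a binary counter with carry bits. It is zero on the first row of a rectangle and increases by one per row, without overflow. On the last row, the two new tracks must agree. Finally, apply Lemma 3.

*Step 3 (the marginal).* A rectangle whose label contains $x'$ now has height $N(x')$. All rectangles in the same vertical strip have that height. So $N(x')$ divides $N(x)$, and $x'=x$.

The solutions therefore consist of a grid with one marked row and sufficiently wide rectangles, together with an arbitrary coin sequence for each rectangle. The new tracks are uniquely determined. Such grids exist for all long $x$, because the labels fit a square of side $2^{(1+o(1))|x|}$. As in Theorem 2, the marginal is $\Pr[M\text{ accepts }x]$.

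Since $\log|G|=\big(\tfrac{2c}{c-2}+o(1)\big)|x|$, the assumed algorithm gives $\sigma\le2\delta c/(c-2)$, and likewise for $\sigma_\#$. Letting $c$ grow proves the theorem. □

## References

[1] D. Angluin. Local and global properties in networks of processors. *STOC*, 1980.

[2] K. Batcher. Sorting networks and their applications. *AFIPS Spring Joint Computer Conference*, 1968.

[3] P. Beame, G. Van den Broeck, E. Gribkoff and D. Suciu. Symmetric weighted first-order model counting. *PODS*, 2015.

[4] F. Cozman and D. Mauá. The complexity of Bayesian networks specified by propositional and relational languages. arXiv:1612.01120.

[5] J. Dixon and B. Mortimer. *Permutation Groups*. Springer, 1996.

[6] J. Gilbert, J. Hutchinson and R. Tarjan. A separator theorem for graphs of bounded genus. *Journal of Algorithms* 5, 1984.

[7] D. Gottesman and S. Irani. The quantum and classical complexity of translationally invariant tiling and Hamiltonian problems. arXiv:0905.2419.

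[8] Y. Gurevich and S. Shelah. Nearly linear time. *Logic at Botik*, 1989.

[9] A. Healy and B. Klin. Karp's NP-complete problems over first-order definable structures. arXiv:2609.38436.

[10] B. Klin, E. Kopczyński, J. Ochremiak and S. Toruńczyk. Locally finite constraint satisfaction problems. *LICS*, 2015.

[11] A. Kuusisto and C. Lutz. Weighted model counting beyond two-variable logic. *LICS*, 2018.

[12] D. Lind and B. Marcus. *An Introduction to Symbolic Dynamics and Coding*. Cambridge University Press, 1995.

[13] D. Marx. Can you beat treewidth? *Theory of Computing* 6, 2010.

[14] N. Pippenger and M. Fischer. Relations among complexity measures. *Journal of the ACM* 26, 1979.

[15] D. Poole. First-order probabilistic inference. *IJCAI*, 2003.

[16] J. Seiferas, M. Fischer and A. Meyer. Separating nondeterministic time complexity classes. *Journal of the ACM* 25, 1978.

[17] N. Taghipour, D. Fierens, G. Van den Broeck, J. Davis and H. Blockeel. Lifted variable elimination: a novel operator and completeness results. arXiv:1208.3809.

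[18] G. Van den Broeck. On the completeness of first-order knowledge compilation for lifted probabilistic inference. *NIPS*, 2011.
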